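\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Inducing Neural Collapse in Logarithmic Dimension:\\ Does a Fixed Classifier Need One Feature per Class?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is a state of a classification network in which all features of a class lie at one point, aligned with the classifier vector of that class. Class imbalance can destroy it. Yang et al.\ proved that fixing the classifier as a simplex equiangular tight frame (ETF) restores it at the cross entropy optimum of the layer-peeled model, for all class sizes. With $K$ classes, their theorem needs a feature dimension $d\ge K-1$. We show that logarithmic dimension is enough. For all large $K$ and every logit scale, dimension $(2+o(1))\eps^{-2}\log K$ admits a fixed classifier with pairwise cosines at most $\eps$ whose optimal features are \emph{exactly} aligned with it under any imbalance. The order $\log K$ is optimal. We then identify the classifiers that work at all scales at once, as the ETF does, and show that they also work for all smooth convex symmetric margin losses. For every $K$ we construct one in dimension $O_\eps(\log K\,(\log\log K)^4)$, with all pairwise cosines within $\eps$ of the ETF value.
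\end{abstract}

\section{Introduction}

A classification network maps an input to a feature in $\R^d$ and scores it against $K$ classifier vectors. After long training on balanced data, the features of each class concentrate at their mean, and the means and classifier vectors approach a common simplex ETF. This is neural collapse \cite{papyan}. It is usually studied in the layer-peeled model, where the features are free variables \cite{fang,mixon}. In that model, strong imbalance can merge the classifier vectors of rare classes \cite{fang}.

Yang et al.\ \cite{yang} avoid this failure by fixing the classifier as a simplex ETF. Their main theorem says that the cross entropy (CE) loss is then minimized by placing every feature exactly in the direction of its classifier vector, whatever the class sizes. However, a simplex ETF spans $K-1$ dimensions. In face recognition, retrieval and language modeling, $K$ is much larger than $d$ \cite{jiang}, and the theorem does not apply.

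It is easy to find $K$ nearly orthogonal vectors in $O(\log K)$ dimensions, but this does not extend the theorem. Each feature is repelled by $K-1$ wrong classes, and alignment requires the sideways components of these forces to cancel exactly. For a random classifier this has probability zero. We therefore ask:

\medskip
\emph{In how few dimensions can a fixed, well-separated classifier induce exact collapse under arbitrary imbalance?}
\medskip

Our results are the following.
\begin{itemize}
\item The answer is $\Theta(\log K)$. At every logit scale there is a fixed classifier that induces exact collapse and has cosines at most $(1+o(1))\sqrt{2\log K/d}$. The error term is uniform in the scale and the dimension (Theorem \ref{thm1}).
\item A classifier induces collapse at all scales if and only if it satisfies Leech's equilibrium condition. It then does so for a broad family of losses (Lemma \ref{lem:crit}).
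\item Such classifiers exist for every $K$ in dimension $O_\eps(\log K\,(\log\log K)^4)$, with all cosines within $\eps$ of those of the ETF (Theorem \ref{thm2}).
\end{itemize}

\section{Related Work}

\textbf{Fixed Classifiers.} Regular polytopes \cite{pernici} and numerically separated prototypes \cite{mettes} have been used as fixed classifiers. Lindstr\"om et al.\ \cite{lindstrom} build low-dimensional prototypes from error-correcting codes and bound their largest cosine. Sharma and Mourya \cite{sharma} use harmonic prototypes below the simplex dimension for open-set recognition. We also use codes and harmonic frames, but we require in addition that the prototypes be the exact CE minimizers. The closest result is \cite[Theorem 1]{yang}, which proves this for $d\ge K-1$. The dot-regression loss of \cite{yang} aligns features with any classifier because it ignores the wrong classes. Our subject is the CE loss, as in their theorem.

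\medskip\noindent
\textbf{Neural Collapse.} With a learnable classifier, the optimal geometry depends on the class sizes \cite{fang,thrampoulidis,hong}. Li et al.\ \cite{li} recover the ETF under imbalance by averaging the loss class by class, again for $d\ge K-1$. For smaller $d$, Jiang et al.\ \cite{jiang} study balanced data in the limit of infinite logit scale. Their general alignment result is conditional on a conjectured equivalence between softmax codes and optimal spherical codes. Alcala et al.\ \cite{alcala} prove self-duality of softmax codes for $d+2\le K\le2d$. We know of no earlier result giving exact alignment at finite scales for exponentially many nearly orthogonal classes.

\medskip\noindent
\textbf{Equilibria on the Sphere.} Configurations in equilibrium under every force law were introduced by Leech \cite{leech}. Cohn et al.\ \cite{cohn} state the criterion in Eq.~\eqref{eq:shell} and explain how symmetry implies it. They call these configurations ``balanced'', a word that we reserve for class sizes. Our contribution to this topic is a nearly orthogonal example of every cardinality in almost logarithmic dimension.

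\section{Preliminaries}

\subsection{Neural Collapse}

A \emph{classifier} is a matrix $\W=[\w_1,\dots,\w_K]\in\R^{d\times K}$ with $\w_k=\sqrt{E_W}\,\bu_k$, where $E_W>0$ and the $\bu_k$ are distinct unit vectors. It is \emph{centered} if $\sum_k\bu_k=0$. We measure its separation by
\[
\mu(\W)=\max_{j\ne k}\bu_j^T\bu_k .
\]
It is a \emph{simplex ETF} if $\bu_j^T\bu_k=-1/(K-1)$ for all $j\ne k$. Logarithms are natural unless a base is shown.

Neural collapse consists of four properties \cite{papyan}:
\begin{description}
\item[(NC1)] all features of a class equal their mean;
\item[(NC2)] the centered class means form a simplex ETF;
\item[(NC3)] each centered class mean points along its classifier vector;
\item[(NC4)] the classifier predicts the class with the nearest mean.
\end{description}
We center the class means at their unweighted average. When $d<K-1$, NC2 is impossible, because the Gram matrix of the ETF has rank $K-1$. We will keep the other three properties exactly and replace NC2 by a bound on the cosines.

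\subsection{Layer-peeled Model}

Let class $k$ have $n_k\ge1$ samples, and let $N=\sum_kn_k$. For a fixed classifier and a norm budget $E_H>0$, the decoupled layer-peeled model of \cite{yang} is
\begin{equation}\label{eq:dlpm}
\min_{\{\h_{k,i}\}}\ \frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}-\log\frac{\exp(\w_k^T\h_{k,i})}{\sum_{j=1}^K\exp(\w_j^T\h_{k,i})}
\qquad\text{s.t.}\quad\|\h_{k,i}\|^2\le E_H\quad\forall k,i.
\end{equation}
After rescaling the features, the problem depends on $E_H$ and $E_W$ only through the \emph{scale} $\beta=\sqrt{E_HE_W}$.

\begin{definition}
A classifier \emph{induces collapse at scale $\beta$} if, for all class sizes $n_1,\dots,n_K$, the unique global minimizer of Eq.~\eqref{eq:dlpm} at that scale is
\begin{equation}\label{eq:opt}
\h_{k,i}^*=\sqrt{E_H/E_W}\;\w_k\qquad\forall k,i.
\end{equation}
It is \emph{universal} if it induces collapse at every scale $\beta>0$.
\end{definition}

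For a centered classifier, Eq.~\eqref{eq:opt} gives NC1 and NC3, and it gives NC4 because the norms are equal. In this language, \cite[Theorem 1]{yang} states that the simplex ETF is universal.

\section{Main Results}

\subsection{Harmonic Classifier}

Index the classes by $\Z_K$. Choose frequencies $\xi_1,\dots,\xi_m\in\Z_K$ and a weight vector $a$ in the probability simplex $\Delta_m$. Define
\begin{equation}\label{eq:harm}
\bu_k=\Big(\sqrt{a_j}\cos\frac{2\pi\xi_jk}{K},\ \sqrt{a_j}\sin\frac{2\pi\xi_jk}{K}\Big)_{j=1}^m\in\R^{2m},
\qquad g_a(k)=\sum_{j=1}^ma_j\cos\frac{2\pi\xi_jk}{K}.
\end{equation}
Then $\bu_k^T\bu_{k'}=g_a(k-k')$. This is a cyclic group code, whose weights are classically tuned to maximize the minimum distance \cite{biglieri}. We draw the frequencies at random and take the weights from the convex program
\begin{equation}\label{eq:prog}
\min_{a\in\Delta_m}F_\beta(a),\qquad F_\beta(a)=\sum_{k\ne0}e^{\beta g_a(k)}.
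\end{equation}
Its optimality conditions give exact alignment. The main difficulty is to show that optimizing the weights preserves separation at every scale. We do this for $d$ up to a small power of $K$, and use an algebraic construction for larger $d$.

\begin{theorem}\label{thm1}
For every $\eta\in(0,1)$ there is a $K_0$ with the following property. For all $K\ge K_0$, $d\ge2$ and $\beta>0$, there is a centered classifier $\W^*\in\R^{d\times K}$ that induces collapse at scale $\beta$ and satisfies
\begin{equation}\label{eq:main}
\mu(\W^*)\le(1+\eta)\sqrt{\frac{2\log K}{d}}.
\end{equation}
In particular, dimension $(2+o(1))\,\eps^{-2}\log K$ suffices for exact collapse under arbitrary imbalance with $\mu(\W^*)\le\eps$, uniformly in $\beta>0$ and $\eps\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\begin{remark}\label{rem:lower}
The order $\log K$ is optimal, even without alignment. If $\mu(\W)\le1/2$, the open balls of radius $1/2$ around the $\bu_k$ are disjoint and lie in a ball of radius $3/2$, so $K\le3^d$. For fixed small $\eps$ and $K\to\infty$, the Kabatiansky--Levenshtein bound \cite{kl} shows that $\mu(\W)\le\eps$ forces $d\ge c\,\eps^{-2}\log K/\log(1/\eps)$ with an absolute $c>0$. The constant $2$ in Theorem \ref{thm1} matches, to leading order in $\eps$, the classical existence bound $d\sim2\log K/\log\frac1{1-\eps^2}$ for unrestricted spherical codes \cite{shannon}.
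\end{remark}

At the optimum, every sample has loss at most $\log(1+(K-1)e^{-\beta(1-\mu)})$, however rare its class is. The ETF has the same expression with $K/(K-1)$ in place of $1-\mu$.

\subsection{When Does the Push Gradient Cancel?}

Yang et al.\ \cite{yang} split the gradient with respect to a feature into a pull towards the correct class and a push from the others. Alignment depends only on the direction of the push, and this holds beyond the CE loss. A \emph{margin loss} for class $k$ is a function
\[
\mathcal L(\h)=\Phi\big((\w_j^T\h-\w_k^T\h)_{j\ne k}\big),
\]
where $\Phi:\R^{K-1}\to\R$ is convex, differentiable and symmetric, with positive partial derivatives. The CE loss has $\Phi(z)=\log(1+\sum_je^{z_j})$. The pairwise logistic loss has $\Phi(z)=\sum_j\log(1+e^{z_j})$.

\begin{lemma}\label{lem:crit}
\emph{(a)} A classifier induces collapse at scale $\beta$ if and only if
\begin{equation}\label{eq:crit}
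\sum_{j\ne k}e^{\beta\bu_j^T\bu_k}\,\bu_j\in\R\bu_k\qquad\forall k.
\end{equation}
\emph{(b)} It is universal if and only if
\begin{equation}\label{eq:shell}
\sum_{j:\ \bu_j^T\bu_k=t}\bu_j\in\R\bu_k\qquad\forall k,\ \forall t\in\R.
\end{equation}
\emph{(c)} If it is universal, then for every $r>0$ and every margin loss for class $k$, the unique minimizer over $\|\h\|\le r$ is $r\bu_k$.
\end{lemma}
\begin{proof}
We have $\nabla\mathcal L(r\bu_k)=\sqrt{E_W}\sum_{j\ne k}p_j(\bu_j-\bu_k)$, where the $p_j>0$ are the partial derivatives of $\Phi$ at the corresponding margins. If $r\bu_k$ is a minimizer, the tangential gradient vanishes, so $\sum_{j\ne k}p_j\bu_j\in\R\bu_k$.

Conversely, if this sum lies in $\R\bu_k$, the gradient is $-\lambda\bu_k$ with $\lambda=\sqrt{E_W}\sum_{j\ne k}p_j(1-\bu_j^T\bu_k)>0$. For $\|\h\|\le r$, convexity gives
\[
\mathcal L(\h)-\mathcal L(r\bu_k)\ge\lambda(r-\bu_k^T\h)\ge\frac{\lambda}{2r}\|\h-r\bu_k\|^2,
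\]
so $r\bu_k$ is the unique minimizer.

Problem \eqref{eq:dlpm} separates over the samples, and for the CE loss $p_j$ is proportional to $e^{\beta\bu_j^T\bu_k}$. This proves (a). For (b), project Eq.~\eqref{eq:crit} onto $\bu_k^\perp$ and use the linear independence of the functions $\beta\mapsto e^{\beta t}$. For (c), symmetry of $\Phi$ gives $p_i=p_j$ whenever $\bu_i^T\bu_k=\bu_j^T\bu_k$, so Eq.~\eqref{eq:shell} implies $\sum_{j\ne k}p_j\bu_j\in\R\bu_k$.
\end{proof}

\begin{remark}
Eq.~\eqref{eq:crit} describes the critical points of the energy $\sum_{j\ne k}e^{\beta\bu_j^T\bu_k}$ on a product of spheres. For $d\ge2$ this is a nonconstant analytic function on a connected manifold, so almost every classifier fails to induce collapse. An energy minimizer satisfies Eq.~\eqref{eq:crit}, but comparison with a code of separation $\mu_0$ only gives $\mu\le\mu_0+2\log K/\beta$. That bound is useful only for $\beta$ of order at least $\log K$. Theorem \ref{thm1} has no such restriction.
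\end{remark}

\subsection{Universal Classifier}

The classifier of Theorem \ref{thm1} may depend on $\beta$. To remove this dependence we must satisfy Eq.~\eqref{eq:shell} with exactly $K$ vectors. A highly symmetric linear code satisfies it, but its size is a prime power. The next lemma allows arbitrary unions of cosets, which lets us adjust the size.

Let $(\be_b)_{b\in\F_q}$ be a simplex ETF of unit vectors in $\R^{q-1}$, and let $\Omega$ be a finite set. For $\phi:\Omega\to\F_q$, put $\bu(\phi)=|\Omega|^{-1/2}(\be_{\phi(\omega)})_{\omega\in\Omega}$, and let $z(\phi)$ be the fraction of $\Omega$ on which $\phi$ vanishes. Then
\begin{equation}\label{eq:ip}
\bu(\phi)^T\bu(\psi)=\frac{q\,z(\phi-\psi)-1}{q-1}.
\end{equation}

\begin{lemma}\label{lem:coset}
\emph{(a)} Let $\{0\}\ne A\subseteq A'$ be additive subgroups of $\F_q^\Omega$. Suppose that for all $\omega,\omega'\in\Omega$ and $c\in\F_q^\times$ there is a permutation $\pi$ of $\Omega$ such that
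\begin{equation}\label{eq:sym}
\pi(\omega')=\omega\qquad\text{and}\qquad c\,(\phi\circ\pi)-\phi\in A\quad\forall\phi\in A'.
\end{equation}
Then $\{\bu(\phi):\phi\in S\}$ is centered and universal for every nonempty union $S$ of cosets of $A$ in $A'$.

\emph{(b)} A union of centered universal classifiers lying in mutually orthogonal subspaces is centered and universal.
\end{lemma}
\begin{proof}
(a) Each map $\phi\mapsto c\,(\phi\circ\pi)$ in Eq.~\eqref{eq:sym} is injective, so it permutes every coset of $A$ in $A'$. It also preserves $z$. Applying these maps to a nonzero element of $A$ shows that evaluation at any point maps $A$ onto $\F_q$. Hence each coordinate is uniformly distributed on each coset. Since $\sum_b\be_b=0$, the classifier is centered.

Fix $\phi_0\in S$ and a number $z_0$, and let $Y=\{\psi\in S-\phi_0:z(\psi)=z_0\}$. The maps above permute $Y$. Therefore $\#\{\psi\in Y:\psi(\omega)=b\}$ has a single value $N_1$ for all $\omega$ and all $b\ne0$, and a single value $N_0$ for all $\omega$ when $b=0$. It follows that
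\[
\sum_{\psi\in Y}\bu(\phi_0+\psi)=(N_0-N_1)\,\bu(\phi_0).
\]
By Eq.~\eqref{eq:ip}, this is Eq.~\eqref{eq:shell}.

(b) In Eq.~\eqref{eq:shell}, the pieces not containing $\bu_k$ contribute only at $t=0$, and each sums to zero.
\end{proof}

We apply the lemma to subcodes of an algebraic geometry code, and write $K$ as a sum of few admissible sizes.

\begin{theorem}\label{thm2}
There is an absolute constant $C_0$ such that, for every $K\ge16$ and $\eps\in(0,1)$, there is a centered universal classifier with $K$ classes in some dimension
\[
d\le C_0\,\eps^{-7}\log K\,(\log\log K)^4
\]
whose directions satisfy $\big|\bu_j^T\bu_k+\frac1{K-1}\big|\le\eps$ for all $j\ne k$. For this single classifier, Eq.~\eqref{eq:opt} is the unique global minimizer for all class sizes, all $E_H$, and all margin losses.
\end{theorem}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\begin{remark}
Universality also covers weight decay on the features and the average norm constraint of \cite{fang}, under which feature lengths can depend on the class sizes. Consider any penalty or constraint that involves only the feature norms. By Lemma \ref{lem:crit}(c), replacing a misaligned $\h_{k,i}$ by $\|\h_{k,i}\|\bu_k$ strictly lowers the objective. So every global minimizer is exactly aligned.
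\end{remark}

\begin{remark}
For fixed $\eps$, Theorem \ref{thm2} is optimal up to the factor $(\log\log K)^4$, by Remark \ref{rem:lower}. For infinitely many $K$ this factor can be removed. Stichtenoth \cite[Theorem 1.5]{transitive} gives linear codes over $\F_{\ell^2}$ of growing length with transitive automorphism groups, limiting relative distance at least $\delta$, and limiting rate at least $1-\delta-1/(\ell-1)$. Take $\delta=1-\eps/2$, let $\ell$ be the least power of two with $\ell-1\ge4/\eps$, and apply Lemma \ref{lem:coset}(a) with $A=A'$ equal to the code. This gives $d=O(\eps^{-3}\log K)$.
\end{remark}

\section{Conclusion}

In the layer-peeled model, a fixed classifier can induce exact collapse under any imbalance in exponentially fewer dimensions than the simplex ETF uses. Dimension $\Theta(\log K)$ is necessary and sufficient for a well-separated classifier at any prescribed scale. A further factor $(\log\log K)^4$ suffices for one classifier that serves all scales and margin losses. Appendix \ref{app3} lists the limitations.

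\appendix

\section{Proof for Theorem \ref{thm1}}\label{app1}

Set
\[
L=\log K,\qquad\kappa=\eta/4,\qquad\sigma=\kappa^2/32\le1/512,\qquad Q=K^\sigma.
\]
All asymptotic statements are for $K\to\infty$ with $\eta$ fixed, and are uniform in $d$ and $\beta$. If the right side of Eq.~\eqref{eq:main} is at least $1$, take a regular $K$-gon, which satisfies Eq.~\eqref{eq:shell} by reflection symmetry. We may therefore assume that it is less than $1$. Then $d>2L$, and Eq.~\eqref{eq:main} ensures that the vectors are distinct. Unused coordinates are filled with zeros.

\paragraph{Step 1: the case $d>Q^{1/20}$.}
We use the quadratic forms of Delsarte and Goethals \cite{dg}. Let $s=\lceil40/\sigma\rceil$, and let $q$ be a power of two with $d/6<q\le d/3$. For large $K$ we have $q^s\ge K$ and $q>4^s$. Let $A'$ consist of the functions $\F_q\to\F_2$ of the form
\[
\phi(x)=b_0+\Tr\Big(b_1x+\sum_{i=1}^s\alpha_ix^{2^i+1}\Big),\qquad b_0\in\F_2,\quad b_1,\alpha_i\in\F_q,
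\]
where $\Tr$ is the trace to $\F_2$. Let $A$ be the subgroup of the $2q$ affine functions. We have
\[
\phi(x+y)+\phi(x)+\phi(y)+\phi(0)=\Tr\big(x^{2^s}P(y)\big),\qquad
P(y)=\sum_{i=1}^s\Big((\alpha_iy)^{2^{s-i}}+\alpha_i^{2^s}y^{2^{s+i}}\Big).
\]
Thus $\phi(\cdot+y)-\phi\in A$, and translations verify Eq.~\eqref{eq:sym} for the alphabet $\F_2$ and $\Omega=\F_q$.

If some $\alpha_i\ne0$, then $P$ is a nonzero polynomial of degree at most $4^s$. Hence
\[
\Big(\sum_x(-1)^{\phi(x)}\Big)^2=\sum_y\sum_x(-1)^{\phi(x+y)+\phi(x)}\le q\cdot\#\{y:P(y)=0\}\le4^sq<q^2.
\]
In particular $\phi\ne0$, so $|A'|=2q^{s+1}\ge K$. For a nonzero affine $\phi$, the sum $\sum_x(-1)^{\phi(x)}$ is $0$ or $-q$. Distinct vectors $\bu(\phi)$ with $\phi\in A'$ therefore have inner product at most $2^s/\sqrt q$.

Write $K=2qn+R$ with $n\ge0$ and $2\le R\le2q+1$. Take $n$ cosets of $A$, embedded in $\R^q$, and an orthogonal simplex ETF with $R$ vectors. By Lemma \ref{lem:coset}, the union is centered and universal. Its dimension is at most $3q\le d$, and $\mu\le2^s\sqrt{6/d}\le\sqrt{2L/d}$ for large $K$.

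\medskip
From now on $2L<d\le Q^{1/20}$. Put
\[
m=\lfloor d/2\rfloor,\qquad\tau=\sqrt{L/m},\qquad\beta_*=2\sqrt{mL},\qquad\beta_0=(1-\kappa)\beta_*,\qquad\rho=1/\beta_*.
\]
Then $m\to\infty$, $\beta_*\le3m$, $\beta_*\tau=2L$, $\rho=o(\tau)$, and $\tau=(1+o(1))\sqrt{2L/d}$. The value $\beta_*$ is the freezing point suggested by the random energy model \cite{derrida}.

\paragraph{Step 2: alignment.}
Suppose that all $\xi_j\ne0$, so that the vectors in Eq.~\eqref{eq:harm} are centered. Let $a^*$ solve Eq.~\eqref{eq:prog}, and consider $\sum_{k\ne0}e^{\beta g_{a^*}(k)}\bu_k$. Its sine coordinates vanish because $g_{a^*}$ is even. Its $j$th cosine coordinate is $\sqrt{a_j^*}\,\beta^{-1}\partial_jF_\beta(a^*)$. At a minimizer on the simplex, $\partial_jF_\beta(a^*)$ is the same for all $j$ with $a_j^*>0$. So the sum is a multiple of $\bu_0$. A single rotation sends every $\bu_k$ to $\bu_{k+1}$, so Eq.~\eqref{eq:crit} holds for all classes.

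Since $1/(1-\kappa)\le1+\eta/3$, it remains to find nonzero frequencies for which
\begin{equation}\label{eq:goal}
\max_{k\ne0}g_{a^*}(k)\le\frac{\tau}{1-\kappa}+\rho.
\end{equation}

\paragraph{Step 3: random frequencies.}
Take $\xi_1,\dots,\xi_m$ independent and uniform in $\Z_K$. With probability $1-O(m^2/K)$,
\begin{equation}\label{eq:distinct}
\xi_i+\xi_j\ne0\ \text{ for all }i,j,\qquad\xi_i\ne\xi_j\ \text{ for all }i\ne j.
\end{equation}
In particular the frequencies are nonzero. On the torus $(\R/\Z)^m$, let $c_j(x)$ be the cosine of $2\pi$ times the $j$th coordinate of $x$. Write $c=(c_1,\dots,c_m)$ and $g=\frac1m\sum_jc_j$. Put $x_k=(\xi_jk/K)_{j=1}^m$ and $\bar a=(1/m,\dots,1/m)$. Then $g_a(k)=a^Tc(x_k)$ and $g_{\bar a}(k)=g(x_k)$.

Call $k\in\Z_K$ \emph{regular} if its order exceeds $Q$. Call a pair $(k,k')$ \emph{regular} if $nk+n'k'\ne0$ in $\Z_K$ for all nonzero $(n,n')\in\Z^2$ with $|n|,|n'|\le Q$. For $n\ne0$, an equation $nk=b$ has at most $|n|$ solutions. So there are at most $Q^2$ irregular elements and at most $9Q^3K$ irregular pairs.

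Let $X,X'$ be independent uniform points of the torus. We use two couplings:
\begin{itemize}
\item[(C1)] if $k$ is regular, we can arrange $\|x_k-X\|_\infty\le1/Q$;
\item[(C2)] if $(k,k')$ is regular, we can arrange both $\|x_k-X\|_\infty\le1/Q$ and $\|x_{k'}-X'\|_\infty\le1/Q$.
\end{itemize}
For (C1), each coordinate of $x_k$ is uniform on a subgroup of $\R/\Z$ of some order $n>Q$. Add to it an independent uniform point of $[0,1/n)$.

For (C2), the point $(\xi_jk/K,\xi_jk'/K)$ is uniform on $\Gamma/\Z^2$, where $\Gamma=\Z^2+\Z(k/K,k'/K)$. The dual lattice is $\{(n,n')\in\Z^2:nk+n'k'=0\text{ in }\Z_K\}$, and its nonzero vectors are longer than $Q$. For a planar lattice, the covering radius times the length of a shortest nonzero dual vector is at most $1$ \cite{banaszczyk}. So the Voronoi cell of $\Gamma$ has radius at most $1/Q$. Adding an independent uniform point of this cell gives a uniform point of $(\R/\Z)^2$. Do this independently for each $j$.

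We also need $\Lambda(t)=\log\int_0^1e^{t\cos2\pi y}\,dy=\log I_0(t)$. The product formula for Bessel functions \cite[\S15.41]{watson} gives $\Lambda(t)=\sum_n\log(1+t^2/\gamma_n^2)$, where the $\gamma_n$ are the positive zeros of $J_0$. The second derivative of each term is largest at $t=0$. Hence $\Lambda''\le\Lambda''(0)=1/2$, and for $t\ge0$,
\begin{equation}\label{eq:Lambda}
0\le\Lambda(t)\le t^2/4,\qquad t\Lambda'(t)-\Lambda(t)=\int_0^ty\Lambda''(y)\,dy\le t^2/4.
\end{equation}

\paragraph{Step 4: uniform weights, and the case $\beta\ge\beta_0$.}
For $k\ne0$, the variables $c_j(x_k)$ are independent, have mean zero, and lie in $[-1,1]$. Hoeffding's inequality gives $\Pr(g(x_k)>\tau/4)\le K^{-1/32}$. Since $Q^2K^{-1/32}\to0$, with probability $1-o(1)$,
\begin{equation}\label{eq:irr}
e^{b\,g(x_k)}\le K^{1/2}\qquad\text{for all irregular }k\ne0\text{ and all }0\le b\le\beta_*.
\end{equation}
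For regular $k$, (C1) and Eq.~\eqref{eq:Lambda} give
\[
\E e^{\beta_0g(x_k)}\le e^{2\pi\beta_0/Q}\,e^{\beta_0^2/(4m)}=(1+o(1))K^{(1-\kappa)^2}.
\]
By Markov's inequality and Eq.~\eqref{eq:irr}, we have $F_{\beta_0}(\bar a)\le K^2$ with probability $1-o(1)$. On this event,
\begin{equation}\label{eq:unif}
\max_{k\ne0}g_{\bar a}(k)\le\beta_0^{-1}\log F_{\beta_0}(\bar a)\le\frac{\tau}{1-\kappa}.
\end{equation}
If $\beta\ge\beta_0$, optimality of $a^*$ and monotonicity of $\ell_p$ norms give
\[
\max_{k\ne0}g_{a^*}(k)\le\beta^{-1}\log F_\beta(a^*)\le\beta^{-1}\log F_\beta(\bar a)\le\beta_0^{-1}\log F_{\beta_0}(\bar a).
\]
This proves Eq.~\eqref{eq:goal} for $\beta\ge\beta_0$.

\paragraph{Step 5: a reduction for $\beta<\beta_0$.}
We will show that, with probability $1-o(1)$,
\begin{equation}\label{eq:trap}
F_\beta(\bar a+v)>F_\beta(\bar a)\qquad\text{for all }v\in\R^m\text{ with }\textstyle\sum_jv_j=0,\ \|v\|_1=\rho.
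\end{equation}
The function $F_\beta$ is convex, so it is at most $F_\beta(\bar a)$ on the segment from $\bar a$ to $a^*$. Thus Eq.~\eqref{eq:trap} forces $\|a^*-\bar a\|_1<\rho$. Together with Eq.~\eqref{eq:unif}, this gives Eq.~\eqref{eq:goal}.

For $v$ as in Eq.~\eqref{eq:trap}, we have $\|v\|_2^2\ge\rho^2/m$ and $|\beta v^Tc|\le\beta\rho\le1$. Since $e^y\ge1+y+y^2/3$ on $[-1,1]$,
\begin{equation}\label{eq:taylor}
F_\beta(\bar a+v)-F_\beta(\bar a)\ge\sum_{k\ne0}e^{\beta g(x_k)}\Big(\beta\,v^Tc(x_k)+\frac{\beta^2}{3}\big(v^Tc(x_k)\big)^2\Big).
\end{equation}

\paragraph{Step 6: the case $\beta\le m^{-3}$.}
We may include $k=0$ in Eq.~\eqref{eq:taylor}, because $v^Tc(x_0)=0$. By Eq.~\eqref{eq:distinct},
\[
\sum_{k\in\Z_K}c_j(x_k)=0,\qquad\sum_{k\in\Z_K}c_i(x_k)c_j(x_k)=\frac K2\delta_{i,j}.
\]
Hence $\sum_k(1+\beta g(x_k))\,v^Tc(x_k)=0$. Also $|e^{\beta g}-1-\beta g|\le\beta^2$ and $e^{\beta g}\ge1/3$. So the right side of Eq.~\eqref{eq:taylor} is at least
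\[
-K\beta^3\rho+\frac{K\beta^2\rho^2}{18m}\ge K\beta^2\rho\Big(\frac1{54m^2}-\frac1{m^3}\Big),
\]
which is positive for $m>54$.

\paragraph{Step 7: the case $m^{-3}<\beta<\beta_0$.}
Put $t=\beta/m\le3$ and $p(x)=e^{\beta g(x)-m\Lambda(t)}$. This is the density of a probability measure $\nu$ on the torus, under which the $c_j$ are independent and identically distributed. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:mom}
\Big|\frac1K\sum_{k\ne0}p(x_k)f(x_k)-\E_\nu f\Big|\le\delta:=2m^{-6}\qquad\text{for all }f\in\{c_j\}_j\cup\{c_ic_j\}_{i,j}.
\end{equation}
We prove this by truncation, as in the analysis of importance sampling in \cite{chatterjee}, with the couplings in place of independence.

Let $M=K^{1-\kappa/2}$ and $\bar p=\min(p,M)$. Under $\nu$, the variable $\log p$ is a sum of $m$ independent terms, each ranging over an interval of length $2t$. By Eq.~\eqref{eq:Lambda}, its mean is $m(t\Lambda'(t)-\Lambda(t))\le mt^2/4\le(1-\kappa)L$. Since $mt^2\le4L$, Hoeffding's inequality gives
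\begin{equation}\label{eq:tail}
\E(p-\bar p)(X)\le\nu(p>M)\le\exp\Big(-\frac{(\kappa L/2)^2}{2mt^2}\Big)\le\frac1Q.
\end{equation}

Fix $f$, and put $\psi=\bar pf$ and $\zeta=m/Q$. If $\|x-x'\|_\infty\le1/Q$, then $|\log p(x)-\log p(x')|\le2\pi\beta/Q=O(\zeta)$ and $|f(x)-f(x')|\le4\pi/Q$. So each of $p$, $\bar p$ and $\psi$ changes by at most $O(\zeta)\,p(x')$ between these points. Since $|\psi|\le p$ and $\E p(X)=1$, the coupling (C1) gives, for regular $k$,
\[
\E p(x_k)=1+O(\zeta),\qquad\E(p-\bar p)(x_k)=O(\zeta),\qquad\E\psi(x_k)=\E\psi(X)+O(\zeta).
\]
For a regular pair, (C2) gives $\psi(x_k)\psi(x_{k'})=\psi(X)\psi(X')+O(\zeta)\,p(X)p(X')$. Hence $\operatorname{Cov}(\psi(x_k),\psi(x_{k'}))=O(\zeta)$. For any other pair of regular elements the covariance is $O(M)$, because $|\psi|\le\min(p,M)$. Therefore
\[
\operatorname{Var}\Big(\frac1K\sum_{k\text{ regular}}\psi(x_k)\Big)=O\Big(\zeta+\frac{Q^3M}{K}\Big)=O(\zeta),
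\]
where we used $4\sigma\le\kappa/2$. By Eq.~\eqref{eq:tail}, $|\E\psi(X)-\E_\nu f|\le\zeta$, and the fraction of irregular elements is at most $Q^2/K\le\zeta$. Combining these estimates,
\[
\E\Big|\frac1K\sum_{k\text{ regular}}p(x_k)f(x_k)-\E_\nu f\Big|=O(\sqrt\zeta).
\]
There are at most $2m^2$ functions $f$. The probability that any of these errors exceeds $m^{-6}$ is $O(m^{17/2}Q^{-1/2})=o(1)$, because $m\le Q^{1/20}$. By Eq.~\eqref{eq:irr} and $\Lambda\ge0$, the irregular $k\ne0$ contribute at most $Q^2K^{-1/2}\le m^{-6}$. This proves Eq.~\eqref{eq:mom}.

Let $V=\operatorname{Var}_\nu(c_1)$. Each coordinate has density at least $e^{-2t}\ge e^{-6}$ under $\nu$, so $V\ge e^{-6}/2$. Since $\sum_jv_j=0$, we have $\E_\nu v^Tc=0$ and $\E_\nu(v^Tc)^2=V\|v\|_2^2$. Eqs.~\eqref{eq:taylor} and \eqref{eq:mom} now give
\[
\frac{F_\beta(\bar a+v)-F_\beta(\bar a)}{Ke^{m\Lambda(t)}}\ge-\beta\rho\delta+\frac{\beta^2\rho^2}{3}\Big(\frac Vm-\delta\Big)\ge\beta\rho\Big(\frac{V}{9m^5}-\frac4{m^6}\Big),
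\]
using $1/(3m^4)\le\beta\rho\le1$. The right side is positive for large $K$, which proves Eq.~\eqref{eq:trap}.

For each $\beta$, all the required events hold together with probability $1-o(1)$. Suitable frequencies therefore exist, and Lemma \ref{lem:crit}(a) completes the proof. \hfill$\square$

\section{Proof for Theorem \ref{thm2}}\label{app2}

We need a good code with a transitive symmetry group, and a short filtration on whose quotients the group acts trivially. We obtain it from a fibre product of Artin--Schreier curves, a standard source of curves with many points \cite{geer}. As in \cite{transitive}, the symmetries of the code come from those of the curve. Basic facts on function fields are in \cite{book}. We also use the fact that a finite $2$-group acting linearly on a finite-dimensional space in characteristic $2$ preserves a complete flag.

\begin{lemma}\label{lem:code}
Let $T\ge1$ and $0\le r\le\binom T2$ be integers, let $\ell=2^e>2T$, and let $q=\ell^2$. There are a set $\Omega$ of size $q2^r$, a finite $2$-group $G$ acting transitively on $\Omega$, and a $G$-invariant $\F_q$-linear subspace $\mathcal C\subseteq\F_q^\Omega$ such that:
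\begin{itemize}
\item[(i)] $\dim\mathcal C\ge T\ell\,2^r$;
\item[(ii)] $z(f)\le2T\ell/q$ for all nonzero $f\in\mathcal C$;
\item[(iii)] the augmentation ideal $I=\operatorname{span}\{\gamma-1:\gamma\in G\}$ of $\F_q[G]$ satisfies $I^\lambda=0$, where $\lambda=(r+1)(2e+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F=\F_q(x)$ and $\wp(y)=y^2+y$. Let $\mathcal V\subseteq F/\wp(F)$ be the $\F_2$-space of classes of polynomials $f$ with $\deg f<2T\ell$ and $\Tr f(b)=0$ for all $b\in\F_q$. It is invariant under the translations $x\mapsto x+b$. Consider
\[
x^{i\ell+j}+x^{j\ell+i},\qquad 1\le i<j\le2T-1,\quad i,j\text{ odd}.
\]
On $\F_q$ these polynomials take values of the form $y+y^\ell$, which have trace zero. Their exponents are distinct and odd, so no nonempty sum of them lies in $\wp(F)$. Hence $\dim\mathcal V\ge\binom T2$, and we can choose a translation-invariant subspace $\mathcal U\subseteq\mathcal V$ of dimension $r$.

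Let $E$ be obtained from $F$ by adjoining the roots of $y^2+y=f$ for all $f\in\mathcal U$. By Artin--Schreier theory, $G_0=\operatorname{Gal}(E/F)\cong(\Z/2)^r$, and the quadratic subextensions correspond to the nonzero elements of $\mathcal U$. By the trace condition, each place $x=b$ splits in every quadratic subextension, and so splits completely in $E$. Let $\Omega$ be the resulting set of $q2^r$ rational places. Their existence shows that $\F_q$ is the full constant field of $E$.

Modulo $\wp(F)$, a term $\alpha x^{2i}$ can be replaced by $\sqrt\alpha\,x^i$, and a constant of trace zero can be dropped. Thus each nonzero class in $\mathcal U$ has a representative $f$ of odd degree less than $2T\ell$. Its quadratic extension has genus $(\deg f-1)/2<T\ell$. The genus of an elementary abelian $2$-extension of $\F_q(x)$ with constant field $\F_q$ is the sum of the genera of its quadratic subextensions \cite{gs}. So $E$ has genus at most $T\ell2^r$.

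Since $\mathcal U$ is invariant, every translation extends to an automorphism of $E$. Let $G$ be the group of all these extensions. Then $G_0$ is normal in $G$ and $G/G_0\cong(\F_q,+)$. The translations are transitive on the places $x=b$, and $G_0$ is transitive on the places above each of them. So $G$ is transitive on $\Omega$.

The pole divisor $D$ of $x$ in $E$ has degree $2^r$, is $G$-invariant, and is disjoint from $\Omega$. Let $\mathcal C$ consist of the evaluations on $\Omega$ of the Riemann--Roch space of $2T\ell D$. A nonzero function in this space has at most $2T\ell2^r<|\Omega|$ zeros in $\Omega$. This proves (ii) and shows that evaluation is injective. Riemann's inequality gives $\dim\mathcal C\ge2T\ell2^r+1-T\ell2^r$, which proves (i).

For an elementary abelian $2$-group of rank $n$, the augmentation ideal in characteristic $2$ is generated by $n$ commuting elements of square zero. Its $(n+1)$st power therefore vanishes. Let $J$ be the augmentation ideal of $\F_q[G_0]$. Applying this fact to $G/G_0$ gives $I^{2e+1}\subseteq J\,\F_q[G]$. By normality, $(J\,\F_q[G])^{r+1}=J^{r+1}\F_q[G]=0$. This proves (iii).
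\end{proof}

\paragraph{Parameters.}
All implied constants below are absolute. Let $r_0=\lceil\log_2\log_2K\rceil$, and let $T$ be the least positive integer with $\binom T2\ge r_0$. Then $T\ge3$. Choose $\ell=2^e$ with $4T/\eps\le\ell<8T/\eps$, and put $q=\ell^2=O(r_0/\eps^2)$.

If $K\le q^2+q$, the simplex ETF already meets the dimension bound. Assume $K>q^2+q$. Let $n_0=\lceil\log_qK\rceil$, so that $3\le n_0\le2\log K/\log q\le\log_2K$. Let $r\ge0$ be the least integer with $T\ell2^r\ge n_0$. Then $r\le r_0$, and Lemma \ref{lem:code} applies with
\begin{equation}\label{eq:size}
\dim\mathcal C\ge n_0,\qquad|\Omega|\le q+2n_0\ell/T\le q+16n_0/\eps,\qquad\lambda=O(r_0\log q).
\end{equation}
Fix $G$-invariant subspaces $B_0\subset B_1\subset\dots\subset B_{n_0}\subseteq\mathcal C$ with $\dim B_i=i$.

\paragraph{One piece.}
Let $R$ be an integer with $q^{n-1}\le R<q^n$, where $3\le n\le n_0$. We construct a centered universal classifier with $R-R'$ vectors, for some $R'$ with
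\begin{equation}\label{eq:rem}
0\le R'<q^{\,n(1-1/(3\lambda))}.
\end{equation}
Let $t=\lfloor n/2\rfloor\ge n/3$. The chain $B_t\supseteq IB_t\supseteq\dots\supseteq I^\lambda B_t=0$ has consecutive terms $M'\supset M=IM'$ with
\[
\delta:=\dim M'-\dim M\ge t/\lambda\ge n/(3\lambda).
\]
In particular $\delta\ge1$. Put $B=B_{n-\dim M'}$. Since $n-\dim M'\ge t$, we have $M'\subseteq B$ and $B\ne0$. On the set $\Omega\times\F_q$, define the spaces of functions
\[
A=\{f(\omega)+y\,g(\omega):f\in B,\ g\in M\},\qquad A'=\{f(\omega)+y\,g(\omega):f\in B,\ g\in M'\}.
\]
Then $|A|=q^{n-\delta}\le R<q^n=|A'|$.

We check Eq.~\eqref{eq:sym}. Given $c\in\F_q^\times$, the permutations $\pi(\omega,y)=(\gamma\omega,\,y/c+b)$, with $\gamma\in G$ and $b\in\F_q$, can send any point to any other. For $\phi=f+yg\in A'$,
\[
c\,(\phi\circ\pi)-\phi=\big(c\,f\circ\gamma+cb\,g\circ\gamma-f\big)+y\,(g\circ\gamma-g).
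\]
The first bracket lies in $B$, because $B$ is invariant and contains $M'$. The second lies in $IM'=M$. So Lemma \ref{lem:coset}(a) applies. Taking $\lfloor R/|A|\rfloor$ cosets leaves a remainder $R'<q^{n-\delta}$, which proves Eq.~\eqref{eq:rem}.

This piece has dimension at most $q^2|\Omega|$. Let $\phi=f+yg$ be a nonzero element of $A'$. If $g=0$, then $z(\phi)\le2T\ell/q$. If $g\ne0$, each $\omega$ with $g(\omega)\ne0$ gives exactly one zero of $\phi$, so $z(\phi)\le(2T\ell+1)/q$. By Eq.~\eqref{eq:ip}, the inner products of distinct vectors in the piece lie in
\begin{equation}\label{eq:range}
\Big[-\frac1{q-1},\ \frac{2T\ell}{q-1}\Big].
\end{equation}

\paragraph{Assembling the pieces.}
Start with $R=K-q$. While $R\ge q^2$, construct a piece in a new orthogonal subspace and replace $R$ by $R'$. Since $R'<q^{n-\delta}$, the next value of $n$ is at most $n-\delta\le n(1-1/(3\lambda))$. Every round has $n\ge3$, so there are at most $1+3\lambda\log(n_0/3)\le3\lambda\log n_0$ rounds.

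When the process stops, add an orthogonal simplex ETF with the remaining $q+R<q+q^2$ vectors. The union has exactly $K$ vectors, and it is centered and universal by Lemma \ref{lem:coset}(b). The inner products within the last piece and between pieces also lie in the interval \eqref{eq:range}. Since $K>q$, $2T\ell\le\eps q/2$ and $\eps q\ge144$, for all $j\ne k$,
\[
\Big|\bu_j^T\bu_k+\frac1{K-1}\Big|\le\frac{2T\ell+1}{q-1}\le\eps.
\]
By Eq.~\eqref{eq:size}, $\log n_0=O(r_0)$ and $n_0\log q\le2\log K$, the total dimension satisfies
\[
d\le3\lambda q^2|\Omega|\log n_0+2q^2=O\Big(r_0^2q^2\big(q\log q+\eps^{-1}\log K\big)\Big).
\]
Here $r_0^2q^2=O(\eps^{-4}r_0^4)$ and $q\log q=O(q^{3/2})=O(\eps^{-3}\log K)$. Hence $d=O(\eps^{-7}\log K\,(\log\log K)^4)$. The statement on margin losses follows from Lemma \ref{lem:crit}(c). \hfill$\square$

\section{Limitations}\label{app3}

Like \cite[Theorem 1]{yang}, our theorems concern global optima with free features. They make no claim about training a particular backbone or about test accuracy, and we report no experiments. The constants $K_0$ and $C_0$ from the proofs are large. Theorem \ref{thm1} bounds the cosines from above, which is the side that controls the margin; only Theorem \ref{thm2} gives a two-sided bound. We do not know whether the factor $(\log\log K)^4$ can be removed for every $K$, or whether universal classifiers can attain the dependence $\eps^{-2}$ of Theorem \ref{thm1}.

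\end{document}
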